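# Learning Dynamics of the Marchenko–Pastur Bulk in Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight matrix of a Restricted Boltzmann Machine (RBM) is often described as a few informative modes on top of a Marchenko–Pastur bulk of noise. We ask what maximum-likelihood training does to this bulk, for binary units and layers of proportional sizes $N_h=\kappa N_v$.

First, we prove that in the thermodynamic limit the exact gradient flow reduces to a closed matrix equation, as long as an explicit spectral condition holds.

For clustered data in the limit of weak polarization, we then show that this condition holds at all times, for every initial noise level below the spin-glass threshold. The singular vectors of the bulk do not move. Its singular values leave the Marchenko–Pastur family at once, and their ratios tend to one.

Finally, we find a transition at $\kappa=1$ in the way the noise is forgotten. Its variance decays like $t^{-1}$ when $\kappa<1$, but only like $t^{-1/3}$ when $\kappa\ge1$.

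## 1 Introduction

An RBM is an Ising model on a bipartite graph, whose couplings are fitted to data by gradient ascent on the likelihood. Decelle, Fissore and Furtlehner [1,2] proposed to follow this process through the singular values of the weight matrix. In their ensemble, finitely many modes are added to a Gaussian matrix of amplitude $\sigma$, which produces a Marchenko–Pastur (MP) bulk. They assume that the bulk keeps its shape during training and derive an equation for $\sigma^2(t)$. Since $\sigma$ is a coordinate of their phase diagram, it is natural to ask what the bulk really does. Does it remain an MP law, and how fast does learning remove it?

Exact descriptions of learning are available for models with Gaussian or spherical units [3,4,5]. For binary units, the emergence of the first modes is analyzed in [2,6], and trained spectra are studied numerically in [7]. The closest rigorous work is that of Xu, Krzakala and Zdeborová [8], who solve the training dynamics when the number of hidden units stays bounded. The weight matrix then has no bulk. We know of no earlier rigorous solution for the weight spectrum during training when both layers are binary and extensive.

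More is known at fixed weights. The high-temperature equivalence of Ising and spherical models with rotationally invariant couplings was proposed in [9], and proved for the free energy in [10] by a second moment argument. Mean-field equations for bipartite models of this type are derived in [11,12]. For the Sherrington–Kirkpatrick model, the correlation matrix is known to be close to a resolvent [13,14]. These results do not apply along a learning trajectory, because training on binary data breaks rotational invariance.

We therefore compare the true trajectory with an invariant one. The comparison uses the classical stability of gradient flows of semiconvex functions [15], and requires no information about the phase of the trained machine. Let $\rho=\sigma^2/\sqrt\kappa$ be the mean squared norm of the weights entering a hidden unit. For weakly polarized data and any $0<\sigma(0)<1$, we obtain an exact equation for the whole bulk, and deduce

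$$
\rho(t)\sim\frac1{2(1-\kappa)t}\quad(\kappa<1),\qquad\qquad \rho(t)\sim(4t)^{-1/3}\quad(\kappa\ge1).
$$

The assumption of a fixed MP shape gives instead a decay in $1/t$ for every $\kappa$.

Section 2 introduces the model. In Section 3 we compute the response of an RBM with prescribed singular values, and identify a class of spectra for which the result holds up to $\sigma=1$. Section 4 treats the dynamics. The effective equation is proved in Section 4.1, applied to the bulk in Sections 4.2 and 4.3, and applied to correlated data in Section 4.4.

## 2 The RBM, its training and the data

There are $n=N_v$ visible spins $s_i=\pm1$ and $p=N_h$ hidden spins $\tau_j=\pm1$. We fix $\kappa=p/n$ and let $L=\sqrt{np}\to\infty$. For parameters $\Theta=(W,\eta,\theta)$, let $Z$ be the uniform average of $\exp(s^TW\tau-\eta\cdot s-\theta\cdot\tau)$. Writing $W_j$ for the columns of $W$ and $\langle\cdot\rangle$ for the average over the data, set

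$$
F(\Theta)=\log Z,\qquad D(\Theta)=\sum_j\langle\log\cosh(W_j\cdot s-\theta_j)\rangle-\eta\cdot\langle s\rangle .
$$

The log likelihood is $D-F-n\log2\le0$, and training is the flow

$$
\dot\Theta=\nabla D-\nabla F. \tag{1}
$$

For matrices, $\|\cdot\|$ is the operator norm. We write $|\cdot|$ for Euclidean and Frobenius norms, and a dot for the corresponding scalar products. A matrix $W$ is identified with $(W,0,0)$. The letter $c$ denotes constants that do not depend on $L$ or on the parameter $\varepsilon\in(0,1/2]$ below.

The initial condition belongs to the ensemble of [2]:

$$
W(0)=\sum_{\alpha=1}^Kw_\alpha\mathbf u^\alpha(\mathbf v^\alpha)^T+r,\qquad r_{ij}\ \text{i.i.d. }\mathcal N(0,\sigma_0^2/L).
$$

Here $K$ and the $w_\alpha$ are fixed, the unit vectors $\mathbf u^\alpha,\mathbf v^\alpha$ are arbitrary, and $|\eta(0)|^2+|\theta(0)|^2\le\varepsilon L$.

**Hypothesis (H).** The data distribution may be random. It comes with a matrix $0\preceq C\preceq\Lambda I$, with $\Lambda$ fixed, whose law is invariant under orthogonal conjugation. The pair is independent of $r$. With probability tending to one, a sample can be decomposed as $s=m+\xi$, possibly using auxiliary randomness, so that:

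- **(H1)** $|m_i|\le\varepsilon$ for all $i$, and $\langle\xi\xi^T\rangle\preceq\Lambda I$;
- **(H2)** $\langle|\xi^TA\xi-\operatorname{tr}AC|\rangle\le\varepsilon n$ for every symmetric $A$ with $\|A\|\le1$;
- **(H3)** $\langle(\xi\cdot\xi')^4\rangle\le\varepsilon n^3$ for two independent samples.

The main example is a mixture of product distributions, as in [2], with any number of clusters and with magnetizations bounded by $\varepsilon$. Then $C=I$, although the data covariance may have eigenvalues of order $\varepsilon^2n$. Appendix B verifies (H) for this example, for data with $C\ne I$, and for finite training sets.

## 3 Static properties at fixed spectrum

### 3.1 Spectral order parameters

Put

$$
b=\kappa^{1/2}+\kappa^{-1/2},\qquad \ell=\min(n,p)/L,\qquad Q(u)=(1+\kappa^{1/2}u)(1+\kappa^{-1/2}u)=1+bu+u^2 .
$$

A *spectrum* is a bounded random variable $Y\ge0$, with essential supremum $y_+$. The spectrum of a matrix is a uniform choice among its $\min(n,p)$ squared singular values. We realize spectra as quantile functions in $L^\infty[0,1]$. Define

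$$
\sigma^2=\ell\,\mathbb EY,\qquad \Gamma(\zeta)=\ell\,\mathbb E\frac Y{\zeta-Y}\quad(\zeta>y_+).
$$

For a matrix, $\sigma^2=|W|^2/L$. A *saddle point* is a number $z>y_+$ such that

$$
z=Q(\chi),\qquad \chi=\Gamma(z). \tag{2}
$$

The function $\zeta-Q(\Gamma(\zeta))$ has derivative at least $1$. Hence a saddle point is unique, persists under small perturbations of $Y$, and depends smoothly on them. It always exists for a matrix, since $\Gamma$ diverges at $y_+$ unless $W=0$. We can thus define

$$
G(W)=W(z-W^TW)^{-1}.
$$

We also need the free energy of the spherical model (see [16]):

$$
\phi(x)=\inf_{\zeta>y_+}\Psi(x,\zeta),\qquad \Psi(x,\zeta)=-\frac\ell2\,\mathbb E\log\Big(1-\frac Y\zeta\Big)+B(x\zeta),\qquad B(y)=\frac12\int_0^\infty\log_+\frac y{Q(u)}\,du .
$$

With the convention $Q^{-1}=0$ on $[0,1]$,

$$
2\zeta\,\partial_\zeta\Psi=Q^{-1}(x\zeta)-\Gamma(\zeta),\qquad 2x\,\partial_x\Psi=Q^{-1}(x\zeta). \tag{3}
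$$

When the saddle point exists, it follows that $\phi$ is smooth near $1$, with $\phi(1)=\Psi(1,z)$ and $\phi'(1)=\chi/2$.

For hidden and visible overlaps $q,\bar q$, put $x_\pm=(1\pm q)(1\pm\bar q)$. Given $\delta\in(0,1)$, we call a matrix **$\delta$-paramagnetic** if $\|W\|\le1/\delta$, $z-y_+\ge\delta$, and

$$
\phi(x_+)+\phi(x_-)-2\phi(1)\le\frac{1-\delta}2\big(\kappa^{1/2}q^2+\kappa^{-1/2}\bar q^2\big)\quad\text{for all }q,\bar q\in[-1,1]. \tag{4}
$$

This property depends only on the singular values.

### 3.2 The response function

Let $S(x)$ be the average of $\exp(\sqrt x\,s^TW\tau)$ over the spheres $|s|^2=n$, $|\tau|^2=p$. The following estimates are proved in Appendix A.

**Lemma 3.1.** *Let $\|W\|\le2/\delta$ and $x,x_\pm\in[0,4]$.*

1. *$\log S(x)\le L\phi(x)+c$.*
2. *If $z-y_+\ge\delta$, then $\log S(1)\ge L\phi(1)-c$.*
3. *If $W=U\Sigma V^T$, with $\Sigma$ deterministic and $U,V$ independent Haar orthogonal matrices, then*
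$$
\mathbb E\exp\big[L(\sqrt{x_+}\,W_{11}+\sqrt{x_-}\,W_{22})\big]\le c\,S(x_+)S(x_-).
$$

At zero bias, symmetry gives $\nabla F(W)=(M,0,0)$, where $M=\langle s\tau^T\rangle_{\rm RBM}$.

**Proposition 3.2.** *Let $W=U\Sigma V^T$ as above. Then $|M-G(W)|^2/L\to0$ in probability, uniformly over $\delta$-paramagnetic $\Sigma$.*

*Proof.* It suffices to treat an arbitrary sequence of such $\Sigma$. Let $M^\circ=\nabla_W\log S(1)$ be the spherical response.

*Step 1: the spherical response.* Both $M^\circ$ and $G$ are equivariant under rotations, and both are diagonal when $W$ is. Add to the singular values $w_\alpha$ a vector $d$ with $|d|\le c_0(\delta)$ small. By convexity of $\log S(1)$ in $W$ and parts 1 and 2 of the lemma, keeping $\zeta=z$ in the upper bound,

$$
M^\circ\cdot d\le c+\frac12\sum_\alpha\log\frac{z-w_\alpha^2}{z-(w_\alpha+d_\alpha)^2}\le c+G\cdot d+c|d|^2 .
$$

Hence $|M^\circ-G|\le c$, and in particular $\|M^\circ\|\le c$.

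*Step 2: two replicas.* For $(s,\tau)$ and $(s',\tau')$ on the spheres, set

$$
H=s^TW\tau+s'^TW\tau',\qquad P=\frac1L(s\tau^T-M^\circ)\cdot(s'\tau'^T-M^\circ),
$$

$$
k_0=\frac{\mathbb E\,e^H}{S(1)^2},\qquad k_1=\frac{\mathbb E\,Pe^H}{S(1)^2}.
$$

The vectors $s\pm s'$ are orthogonal, and so are $\tau\pm\tau'$. By invariance we may therefore take

$$
H=L(\sqrt{x_+}\,W_{11}+\sqrt{x_-}\,W_{22}),\qquad P=Lq\bar q-\sqrt{x_+}\,M^\circ_{11}-\sqrt{x_-}\,M^\circ_{22}+|M^\circ|^2/L,
$$

where $q=\tau\cdot\tau'/p$ and $\bar q=s\cdot s'/n$. Thus $k_0,k_1$ are functions of $\omega=\sqrt L(q,\bar q)$. Lemma 3.1 and (4) give

$$
|k_i(\omega)|\le c(1+|\omega|^2)\exp\Big[\frac{1-\delta}2(pq^2+n\bar q^2)\Big]. \tag{5}
$$

*Step 3: equicontinuity.* Put $\Xi=\sqrt L(W_{11}-W_{22})$. On a fixed ball $|\omega|\le\omega_0$, since $|W_{ii}|\le1/\delta$,

$$
H(\omega)=H(0)+\tfrac12(\omega_1+\omega_2)\Xi+O(1),\qquad |\nabla H|\le|\Xi|+O(1).
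$$

The first error term vanishes when $\omega_1=\omega_2$. Also $P$ and $\nabla P$ are bounded on the ball. With $\bar\omega=(\omega_0+1,\omega_0+1)$, we get

$$
|\nabla k_i|\le\frac c{S(1)^2}\,\mathbb E\,e^{H(0)+(\omega_0+1)|\Xi|}\le c\,\big(k_0(\bar\omega)+k_0(-\bar\omega)\big),
$$

which is bounded uniformly in $L$ by (5).

*Step 4: from spheres to cubes.* Draw the replicas uniformly, either on the spheres or on the cubes. In both cases $\sqrt p\,q$ and $\sqrt n\,\bar q$ are independent, converge to standard Gaussians, and have even moments at most the Gaussian ones. The bound (5) is therefore uniformly integrable. With Step 3, this shows that the two averages of $k_i$ differ by $o(1)$.

On the spheres, the averages of $k_0$ and $k_1$ are exactly $1$ and $0$. On the cubes we obtain

$$
\frac{\mathbb EZ^2}{S(1)^2}\to1,\qquad \frac{\mathbb E\,Z^2|M-M^\circ|^2}{L\,S(1)^2}\to0 .
$$

Since $\mathbb EZ=S(1)$, the first limit gives $Z/S(1)\to1$ in probability. The second limit and Step 1 conclude the proof. ∎

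### 3.3 Compressed Marchenko–Pastur laws

Let $Y_*$ be the MP spectrum with $\sigma=1$. Its support is $[b-2,b+2]$, and its transform solves $\zeta\Gamma_*=Q(\Gamma_*)$ [17]. Explicitly,

$$
\Gamma_*\big(Q(\gamma)/\gamma\big)=\gamma\qquad(0<\gamma\le1). \tag{6}
$$

We call a spectrum **compressed** if $Y=g(Y_*)$, where $g$ is positive and increasing on $(0,b+2]$ and $g(y)/y$ is nonincreasing. Learning will turn out to preserve this class.

**Lemma 3.3.** *Let $Y$ be compressed, with $\sigma\le\sigma_0<1$. Then the saddle point exists, and*

$$
\chi\le\sigma^2,\qquad y_+\le(b+2)\chi=z-(1-\chi)^2,\qquad \phi(x)\le\phi(1)+\frac\chi2(x-1)\quad(x\ge0). \tag{7}
$$

*There is $\delta=\delta(\kappa,\sigma_0)$ such that every matrix whose spectrum is close enough to $Y$ in $L^\infty$ is $\delta$-paramagnetic.*

*Proof.* We use the cut criterion of Karlin and Novikoff [18] in the following form. Suppose that $h$ is increasing and that $X=h(Y)$ and $X'=h(\gamma Y_*)$ have the same mean. Then $\mathbb E\psi(X)\le\mathbb E\psi(X')$ for every convex $\psi$, and in particular $\sup X\le\sup X'$. Indeed, as functions of $Y_*$, $\psi'(X)$ is nondecreasing and $X'-X$ changes sign at most once, from negative to positive. So $\mathbb E\,\psi'(X)(X'-X)\ge0$.

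First take $h(y)=y$ and $\gamma=\sigma^2$. This gives $y_+\le(b+2)\sigma^2<Q(\sigma^2)$ and, by (6), $\Gamma(Q(\sigma^2))\le\sigma^2$. On the other hand $Y/y_+\ge Y_*/(b+2)$, so $\Gamma(y_+)\ge1$ and $Q(\Gamma(y_+))>y_+$. Hence (2) has a solution $z\in(y_+,Q(\sigma^2)]$, and $\chi\le\sigma^2$.

By (6), the spectrum $\chi Y_*$ has the same pair $(z,\chi)$ as $Y$. We may therefore take $h(y)=y/(z-y)$ and $\gamma=\chi$. This gives $y_+\le(b+2)\chi$. Moreover, for $\zeta>(b+2)\chi$,

$$
\Psi(x,\zeta)-\Psi(1,z)=-\frac\ell2\,\mathbb E\log\big(1+(1-z/\zeta)X\big)+B(x\zeta)-B(z)
$$

is the mean of a convex function of $X$. Replacing $X$ by $X'$ and minimizing over $\zeta$ yields

$$
\phi(x)-\phi(1)\le\phi_*(\chi x)-\phi_*(\chi).
$$

By (3) and (6), $\phi_*'(x)=1/2$ for $x<1$. For $x>1$ the infimum defining $\phi_*$ is reached at the edge $\zeta=b+2$. There $\phi_*'(x)=Q^{-1}((b+2)x)/(2x)\le1/2$, because $Q(x)\ge(b+2)x$. This proves (7).

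Now let $Y^{(k)}\to Y$ in $L^\infty$. Near $x=1$ the implicit function theorem gives $\phi^{(k)}\to\phi$ in $C^2$, and $\phi''(1)\le0$ by (7). Away from $x=1$ we use that $\phi$, being an infimum, is upper semicontinuous in $(x,Y)$. Thus for every $\gamma>0$ and all large $k$,

$$
\phi^{(k)}(x)\le\phi^{(k)}(1)+\tfrac12\chi^{(k)}(x-1)+\gamma(x-1)^2\qquad(0\le x\le4).
$$

As $x_++x_--2=2q\bar q$, the left side of (4) is at most $\chi^{(k)}q\bar q+10\gamma(q^2+\bar q^2)$. Since $2|q\bar q|\le\kappa^{1/2}q^2+\kappa^{-1/2}\bar q^2$ and $\chi\le\sigma_0^2<1$, condition (4) holds for small $\gamma$ and $\delta$. The other two conditions follow from (7). ∎

## 4 Learning dynamics in the thermodynamic limit

### 4.1 The effective equation

For $x\sim\mathcal N(0,v)$, let $a(v)=\mathbb E\operatorname{sech}^2x$. We compare (1) with

$$
\frac{d\widetilde W}{dt}=a(v)\,C\widetilde W-G(\widetilde W),\qquad v=\frac1p\operatorname{tr}\widetilde W^TC\widetilde W,\qquad \widetilde W(0)=r. \tag{8}
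$$

The vector field is smooth and $\frac d{dt}|\widetilde W|^2\le2\Lambda|\widetilde W|^2$, so the solution is global. Equation (8) has the form of the linear learning equation of [2, Section 4.2], with the self-consistent variances $\sigma_h^2=a$ and $\sigma_v^2=1/(az)$.

We first linearize the data term, in the spirit of Gaussian equivalence [19]. Let $D^\xi$ be $D$ with $s$ replaced by $\xi$, and put $\hat\xi=(\xi,-1)$. By (H1), $\langle\hat\xi\hat\xi^T\rangle\preceq(\Lambda+1)I$. Hence $\nabla D^\xi$ is $(\Lambda+1)$-Lipschitz, and every scalar function $\psi$ of the sample satisfies

$$
|\langle\hat\xi\psi\rangle|^2\le(\Lambda+1)\langle\psi^2\rangle. \tag{9}
$$

**Lemma 4.1.** *Fix data satisfying (H1)–(H3). Let $W=AV$, with $\|A\|\le1/\delta$ and $V$ Haar orthogonal, and let $v=\operatorname{tr}(A^TCA)/p$. Then, uniformly in $A$ and the data,*

$$
\mathbb E\,|\nabla D^\xi(W)-a(v)CW|^2\le c\varepsilon L+o(L).
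$$

*Proof.* The $\eta$ component is $-\langle\xi\rangle$, which has bounded norm. The $(W_j,\theta_j)$ component is $a(v)\langle\hat\xi\xi^T\rangle W_j+J(W_j)$, where

$$
J(w)=\big\langle\hat\xi\,\big(\tanh(w\cdot\xi)-a(v)\,w\cdot\xi\big)\big\rangle .
$$

By (H2), $\langle\xi\xi^T\rangle-C$ has trace norm at most $\varepsilon n$, so its squared Frobenius norm is at most $\Lambda\varepsilon n$. It remains to show that $\mathbb E|J(W_j)|^2\le c\varepsilon+o(1)$.

The column $W_j$ has the law of $A\mathbf x/|\mathbf x|$, with $\mathbf x$ standard Gaussian in $\mathbb R^p$. Since $J$ is Lipschitz by (9), we may replace it by $w=A\mathbf x/\sqrt p$. The fields $w\cdot\xi$ are then jointly Gaussian, with bounded covariance $k(\xi,\xi')=\xi^TAA^T\xi'/p$.

By (H2), $\langle|k(\xi,\xi)-v|\rangle\le c\varepsilon$. As $a$ is Lipschitz, (9) allows us to replace $a(v)$ by $a(k(\xi,\xi))$ in $J$, at a mean squared cost $c\varepsilon$.

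The function $\psi_\xi(x)=\tanh x-a(k(\xi,\xi))x$ is odd, and $\mathbb E\psi_\xi'(w\cdot\xi)=0$. At fixed variances, the $j$-th derivative of $\mathbb E\,\psi_\xi(w\cdot\xi)\psi_{\xi'}(w\cdot\xi')$ with respect to the covariance is $\mathbb E\,\psi_\xi^{(j)}\psi_{\xi'}^{(j)}$. It vanishes at zero covariance for $j\le2$, and is bounded by $4$ for $j=3$. Therefore

$$
\mathbb E|\langle\hat\xi\,\psi_\xi(w\cdot\xi)\rangle|^2\le\big\langle(1+|\xi\cdot\xi'|)\,|k(\xi,\xi')|^3\big\rangle .
$$

Finally, by (H3),

$$
\langle k^4\rangle=p^{-4}\big|(A^T)^{\otimes4}\langle\xi^{\otimes4}\rangle\big|^2\le cn^{-4}\langle(\xi\cdot\xi')^4\rangle\le c\varepsilon/n .
$$

Hölder's inequality and (H3) give the required bound $c\varepsilon+o(1)$. ∎

**Theorem 4.2.** *Assume (H), and fix $T$ and $\delta$. Let $\mathcal I$ be the set of $t\le T$ such that $\widetilde W$ is $\delta$-paramagnetic throughout $[0,t]$. Then, with $\sup\emptyset=0$,*

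$$
\limsup_{L\to\infty}\ \mathbb E\Big[1\wedge\sup_{t\in\mathcal I}\frac{|W(t)-\widetilde W(t)|^2+|\eta(t)|^2+|\theta(t)|^2}L\Big]\le c\,\varepsilon, \tag{10}
$$

*where $c$ depends only on $\kappa,\Lambda,\delta,T$ and $\sum_\alpha|w_\alpha|$.*

*Proof.* We work on the event that (H1)–(H3) hold and $\mathcal I\ne\emptyset$, so that $\|W(0)\|\le c$.

*Step 1: a priori bounds.* The quantity $D-F$ starts above $-cL$, increases at rate $|\dot\Theta|^2$, and stays below $n\log2$. Hence

$$
\int_0^\infty|\dot\Theta|^2dt\le cL,\qquad |\Theta(t)|^2\le cL\quad(t\le T). \tag{11}
$$

Let $\mathcal N(W)=\max_{s,\tau}s^TW\tau$. Keeping one of two opposite maximizing configurations in $Z$ gives $F\ge\mathcal N(W)-cL$. Also $\sum_j|W_j\cdot m|\le\varepsilon\mathcal N(W)$, so (H1) and (11) give $D\le\varepsilon\mathcal N(W)+cL$. Since $D-F\ge-cL$ and $\varepsilon\le1/2$, we get $\mathcal N(W(t))\le cL$. On $\mathcal I$ we also have $\mathcal N(\widetilde W)\le L/\delta$.

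Put $\Delta=\Theta-\widetilde W$. Then

$$
\frac12\frac d{dt}|\Delta|^2=\Delta\cdot\big(\nabla D(\Theta)-aC\widetilde W\big)-\Delta\cdot\big(\nabla F(\Theta)-G(\widetilde W)\big). \tag{12}
$$

*Step 2: the data term.* Write $\Delta_j=W_j-\widetilde W_j$ and $d_j=\tanh(W_j\cdot s-\theta_j)-\tanh(W_j\cdot\xi-\theta_j)$. Then

$$
\Delta\cdot(\nabla D-\nabla D^\xi)(\Theta)=\sum_j\big\langle(\Delta_j\cdot m)\tanh(W_j\cdot s-\theta_j)+(\Delta_j\cdot\xi-\theta_j)d_j\big\rangle-\eta\cdot\langle m\rangle .
$$

Since $d_j^2\le2|W_j\cdot m|$, Step 1 bounds this by $c|\Delta|^2+c\varepsilon L$. As $\nabla D^\xi$ is Lipschitz, the first term of (12) is at most

$$
c|\Delta|^2+c\varepsilon L+\mathcal E(t),\qquad \mathcal E(t)=|\nabla D^\xi(\widetilde W)-aC\widetilde W|^2 .
$$

*Step 3: the response term.* Proposition 3.2 holds only in probability, so we use it at finitely many times. Fix $h>0$, let $kh\le t<(k+1)h$, and put $\widetilde W^k=\widetilde W(kh)$. On $\mathcal I$, the time derivatives of $\widetilde W$, $z$ and $G(\widetilde W)$ are bounded in operator norm. Also $F$ is $L$-Lipschitz in $W$ for that norm. Using the convexity of $F$ twice,

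$$
\begin{aligned}
\Delta\cdot\nabla F(\Theta)&\ge F(\Theta)-F(\widetilde W)\ \ge\ \nabla F(\widetilde W^k)\cdot(\Theta-\widetilde W^k)-chL\\
&\ge\Delta\cdot G(\widetilde W)-chL-c\sqrt L\,\mathcal R_k,
\end{aligned}
$$

where $\mathcal R_k=|\nabla F(\widetilde W^k)-G(\widetilde W^k)|$.

*Step 4: conclusion.* Gronwall's lemma gives

$$
\sup_{\mathcal I}\frac{|\Delta|^2}L\le c\Big(\varepsilon+h+\frac1L+\frac1L\int_{\mathcal I}\mathcal E\,dt+\max_{kh\in\mathcal I}\frac{\mathcal R_k}{\sqrt L}\Big).
$$

For orthogonal $U,V$, replacing $(r,C)$ by $(UrV,UCU^T)$ replaces $\widetilde W$ by $U\widetilde WV$. So $\widetilde W(t)$ is bi-invariant in law, and the last term tends to zero in probability by Proposition 3.2. Conditionally on the data and $C$, it is still right-invariant, so Lemma 4.1 bounds the mean of the integral term by $c\varepsilon+o(1)$. Let $L\to\infty$, then $h\to0$. ∎

### 4.2 Evolution of the bulk

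Put

$$
\rho=\sigma^2/\sqrt\kappa,\qquad \hat\chi=\chi/\sqrt\kappa,\qquad f(v)=v\,a(v),
$$

and let $\beta(v)$ be the nonnegative root of $\beta(1+\beta)=v$. Taking the scalar product of (8) with $\widetilde W$ gives

$$
\dot\rho=2\big(f(v)-\hat\chi\big). \tag{13}
$$

Let $\bar Y$ equal $Y$ with probability $\min(1,\kappa)$, and $0$ otherwise. For a matrix, this is a random eigenvalue of $WW^T$.

**Lemma 4.3.** *For $v>0$ we have $f(v)<\beta(v)$. For every spectrum with a saddle point, $\hat\chi\ge\beta(\rho)$. As $y_+\to0$,*

$$
\hat\chi=\beta(\rho)+\big(\kappa^{-1}+o(1)\big)\operatorname{Var}\bar Y. \tag{14}
$$

*Proof.* For $x\sim\mathcal N(0,v)$, we have $f(v)=\mathbb E\,x\tanh x$. The Cauchy–Schwarz inequality gives $f^2<v(1-a)=v-f$, which is the first claim.

Next, $\mathbb E\bar Y=\kappa\rho$, so

$$
\kappa\hat\chi=\mathbb E\frac{\bar Y}{z-\bar Y}=\frac{\kappa\rho}{z-\kappa\rho}+\mathcal V,
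$$

with $\mathcal V\ge0$ by Jensen's inequality. Using $z=(1+\kappa\hat\chi)(1+\hat\chi)$, this becomes

$$
\hat\chi(1+\hat\chi)=\rho+\frac{z-\kappa\rho}{\kappa(1+\kappa\hat\chi)}\,\mathcal V ,
$$

which gives the second claim. As $y_+\to0$ we have $\hat\chi\to0$, $z\to1$, and $\mathcal V=(1+o(1))\operatorname{Var}\bar Y$ by Taylor's formula. This gives (14). ∎

When $C=I$, we have $v=\rho$. Equation (8) then preserves the singular vectors, and moves the spectrum according to

$$
\boxed{\ \frac{dY_t}{dt}=2Y_t\Big(a(\rho_t)-\frac1{z_t-Y_t}\Big)\ } \tag{15}
$$

where $\rho_t$ and $z_t$ are computed from the law of $Y_t$.

**Theorem 4.4.** *Let $0<\sigma_0<1$.*

1. *Equation (15) with $Y_0=\sigma_0^2Y_*$ has a unique global solution, along which $\rho$ decreases strictly to zero. For $t>0$, $Y_t$ is not a multiple of $Y_*$.*
2. *Assume (H) with $C=I$. For every $T$, the bound (10) holds with $[0,T]$ in place of $\mathcal I$. The matrix $\widetilde W(t)$ has the singular vectors of $r$, and its spectrum converges in probability to $Y_t$ in $L^\infty$, uniformly on $[0,T]$.*

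If (H) and the bound on the initial biases hold for every $\varepsilon$, the Hoffman–Wielandt inequality shows that the singular value distribution of the true weights $W(t)$ converges to the law of $\sqrt{Y_t}$, in quadratic Wasserstein distance.

*Proof.* In the variable $\sqrt Y\in L^\infty$, the vector field is locally Lipschitz on the open set where the saddle point exists. This gives local existence and uniqueness.

We have $Y_t=g_t(Y_0)$, where $g_t$ is the flow of the scalar equation (15) on $[0,y_+(0)]$. The map $g_t$ is increasing, and

$$
\frac d{dt}\log\frac{g_t(y)}y=2a(\rho_t)-\frac2{z_t-g_t(y)}
$$

is strictly decreasing in $y$. So $Y_t$ is compressed, and it is not a multiple of $Y_*$ for $t>0$.

By (13) and Lemma 4.3,

$$
\dot\rho\le-2\big(\beta(\rho)-f(\rho)\big)<0 .
$$

Lemma 3.3 therefore applies throughout, and gives $y_+\le b+2$ and $z-y_+\ge(1-\sigma_0^2)^2$. The solution thus has bounded speed. Its limit at any finite time is again compressed with $\sigma<1$, so it can be continued. The differential inequality then forces $\rho\to0$.

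For part 2, the spectrum of $r$ converges to $Y_0$ in $L^\infty$. This follows from the MP theorem, the convergence of the extreme singular values to the edges [17], and the connectedness of the support. By continuous dependence on the initial condition, the spectrum of $\widetilde W(t)$ converges to $Y_t$ uniformly on $[0,T]$. The curve $\{Y_t:t\le T\}$ is compact, so Lemma 3.3 gives $\mathcal I=[0,T]$ with probability tending to one. Theorem 4.2 concludes the proof. ∎

We can now compare with [2, Section 4.3]. In the absence of condensed modes and biases, the equation given there reads $\dot\rho=2(f(\rho)-\rho)$, once a factor $2$ from differentiating $\sum r_{ij}^2$ is restored. This is (13) with $\hat\chi$ replaced by its MP value $\rho$. It has the exact initial slope, but it predicts $\rho\sim1/(2t)$ for every $\kappa$.

### 4.3 Long-time regime

Let $R_t=Y_t/y_+(t)$ be the position of a mode relative to the upper edge of the bulk.

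**Theorem 4.5.** *For the solution of Theorem 4.4, $R_t\to1$ almost surely. More precisely, as $t\to\infty$,*

$$
\begin{array}{lll}
\kappa<1:&\quad\sigma^2(t)\sim\dfrac{\sqrt\kappa}{2(1-\kappa)\,t},&\quad\log(1-R_t)\sim-\dfrac{\log t}{1-\kappa};\\[3mm]
\kappa\ge1:&\quad\sigma^2(t)\sim\dfrac{\sqrt\kappa}{(4t)^{1/3}},&\quad\log(1-R_t)\sim-3\kappa\,(t/2)^{2/3}.
\end{array}
$$

*Proof.* Almost surely $0<R_0<1$, and (15) gives

$$
\frac d{dt}\log\frac{1-R_t}{R_t}=-\frac{2y_+}{(z-Y_t)(z-y_+)}.
$$

In particular $R_t\ge R_0$, so $y_+$ is comparable to $\rho$. Thus $y_+\to0$ and $z\to1$.

Since $\hat\chi\le\rho$ by (7), equation (13) gives $\dot\rho\ge-c\rho^2$. Hence $1/\rho=O(t)$, and $J(t)=\int_0^ty_+$ diverges. Uniformly in $R_0$, we obtain

$$
\frac{1-R_t}{R_t}=\frac{1-R_0}{R_0}\,e^{-(2+o(1))J(t)}. \tag{16}
$$

Therefore $R_t\to1$ and $y_+\sim\mathbb EY_t=\max(1,\kappa)\rho$.

The two functions in Lemma 4.3 agree to third order:

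$$
f(\rho)=\rho-\rho^2+2\rho^3-\tfrac{17}3\rho^4+O(\rho^5),\qquad \beta(\rho)=\rho-\rho^2+2\rho^3-5\rho^4+O(\rho^5).
$$

Combining (13) and (14),

$$
\dot\rho=-\Big(\frac43+o(1)\Big)\rho^4-\Big(\frac2\kappa+o(1)\Big)\operatorname{Var}\bar Y_t. \tag{17}
$$

*Case $\kappa<1$.* The variable $\bar Y_t$ has an atom of mass $1-\kappa$ at zero, so $\operatorname{Var}\bar Y_t\sim\kappa(1-\kappa)\rho^2$. Then $\frac d{dt}\rho^{-1}\to2(1-\kappa)$, and $2J\sim(\log t)/(1-\kappa)$.

*Case $\kappa\ge1$.* Now $\operatorname{Var}\bar Y_t\le y_+^2\,\mathbb E(1-R_t)^2=o(\rho^2)$. So $\dot\rho=o(\rho^2)$, which gives $t\rho\to\infty$ and $J/\log t\to\infty$. By (16), for large $t$,

$$
\mathbb E(1-R_t)^2\le\mathbb E(1-R_t)^{1/4}\le e^{-J/4}\,\mathbb ER_0^{-1/4}.
$$

The last expectation is finite even for $\kappa=1$, where the MP density behaves like $y^{-1/2}$ at zero. The variance thus decays faster than any power of $t$, and is negligible compared with $\rho^4$. Then $\frac d{dt}\rho^{-3}\to4$, and $2J\sim3\kappa(t/2)^{2/3}$.

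In both cases (16) gives the stated rate for $1-R_t$. ∎

Equation (17) suggests an interpretation. To leading order, the spurious pair correlations of the visible units are the off-diagonal entries of $WW^T$, and $\operatorname{Var}\bar Y$ measures their size. With fewer hidden than visible units, they can only be eliminated by shrinking the weights. With $\kappa\ge1$, the machine eliminates them by making the rows of $W$ orthogonal. Only the much weaker quartic term then acts on the noise.

### 4.4 Correlated data

For general $C$ the singular vectors rotate, and an extensive number of modes can be learned. Theorem 4.2 shows that, on $\mathcal I$, the limiting trajectory depends on the data only through $C$. For weak correlations this remains true on every bounded time interval.

**Proposition 4.6.** *There are $\Lambda_0>1$ and $w_0,\delta>0$, depending only on $\kappa$, such that $\widetilde W(t)$ is $\delta$-paramagnetic for all $t\ge0$ whenever $\|C\|\le\Lambda_0$ and $\|r\|\le w_0$.*

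*For any $C$ with $\operatorname{tr}C=n$, let $W\ne0$ be a stationary point of (8). Its left singular vectors with $w_\alpha>0$ are eigenvectors of $C$. If $\hat w_\alpha^2$ are the corresponding eigenvalues, then*

$$
w_\alpha^2=z-\frac1{a\,\hat w_\alpha^2},\qquad \frac{\operatorname{rank}W}n\le a(v)\big(1+f(v)\big)<1 .
$$

*Proof.* For small $xy_+$, (3) gives $2\phi'(x)=\chi(x)/x$, where $\chi(x)$ solves

$$
\chi=\ell\,\mathbb E\frac{xY}{Q(\chi)-xY}.
$$

By the implicit function theorem, $\chi$ is analytic in $xy_+$ near zero and vanishes there, with bounds uniform in the law of $Y/y_+$. So $|\phi'|+|\phi''|\le cy_+$ on $[0,4]$ for small $y_+$. Since also $z\ge1$, there are $y_1\in(0,1/2)$ and $\delta$ such that every matrix with $y_+\le y_1$ is $\delta$-paramagnetic.

Consider the region $y_+\le y_1$, $\rho\le\rho_1$. There $\hat\chi\le2\rho_1$, so we can choose $\rho_1$ such that $z\le1+y_1/2$. On the two parts of its boundary, (8) and Lemma 4.3 give respectively

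$$
\dot y_+\le2y_1\Big(\|C\|-\frac1{1-y_1/2}\Big),\qquad \dot\rho\le2\big(f(\|C\|\rho_1)-\beta(\rho_1)\big),
$$

where $\dot y_+$ is a one-sided derivative and we used that $f$ is increasing. Both bounds are negative if $\Lambda_0$ is close enough to $1$. The region is therefore invariant.

At a stationary point, $aCW=(z-WW^T)^{-1}W$, which gives the statements on singular vectors and singular values. By (13), $\hat\chi=f(v)$, and $v>0$. Using (2), and splitting the trace between the range of $W$ and its complement,

$$
\frac n{1+\hat\chi}=\operatorname{tr}(z-WW^T)^{-1}\le an+\frac{n-\operatorname{rank}W}z .
$$

Multiplying by $1+\hat\chi\le z$ gives the bound on the rank. Finally $a(1+f)=f(1+f)/v<1$ by Lemma 4.3. ∎

## 5 Discussion

Three conclusions follow from this analysis.

- **(i) An exact learning equation at extensive rank.** Under a spectral condition, a binary RBM learns like a linear one with two self-consistent variances. The weights need not be small.
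- **(ii) The bulk changes shape.** For weakly polarized clusters and every $\sigma_0<1$, training keeps the random singular vectors and equalizes the singular values. The MP family is not preserved, but the larger class of compressed laws is.
- **(iii) A transition at $N_h=N_v$.** The noise variance decays like $t^{-1}$ below this point, and like $t^{-1/3}$ from this point on. The prefactors do not depend on $\sigma_0$.

These results have limits. The limit $L\to\infty$ is taken before $t\to\infty$, and at fixed polarization the constant in (10) grows with $T$. The normalized Frobenius norm does not see finitely many modes, so we do not track the outliers studied in [2]. We do not treat strongly polarized clusters, contrastive divergence, or training sets of size proportional to $n$ as in [8].

The case $\sigma_0>1$ seems to need a different description. Take uniform data, so that $|\nabla_WD|^2\le p$ by Bessel's inequality. Since $|\nabla_WF|^2=L^2\langle q\bar q\rangle_{\rm RBM}$, the first bound in (11) gives, for any $\sigma_0$ and with probability tending to one,

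$$
\int_0^T\langle q\bar q\rangle_{\rm RBM}\,dt\le\frac{c(1+T)}L,\qquad \frac{|W(t)-W(0)|^2}L\le ct .
$$

Learning thus suppresses this overlap before the singular value distribution has moved, whereas a typical RBM with the same spectrum is predicted in [2] to be a spin glass. Finding the evolution of the bulk in that regime remains open.

## Appendix A. The spherical partition function

We prove Lemma 3.1. Define $h_k$ by $\sum_kh_ku^k=\prod_\alpha(1-uw_\alpha^2)^{-1/2}$, the product running over all singular values of $W$. Each $h_k$ is a polynomial in the $w_\alpha^2$ with nonnegative coefficients. For standard Gaussian vectors, $\mathbb E(\mathbf x^TW\mathbf x')^{2k}=(2k)!\,h_k$. Separating their norms from their directions gives

$$
S(x)=\sum_{k\ge0}\lambda_kh_kx^k,\qquad \lambda_k=\prod_{j<k}\frac{np}{(n+2j)(p+2j)}=\prod_{j<k}\frac1{Q(2j/L)}. \tag{18}
$$

We also use the elementary bound

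$$
|\log S(x)-\log S(x')|\le L\|W\|\,|\sqrt x-\sqrt{x'}|. \tag{19}
$$

Let $\psi(k)=\int_0^k\log Q(2u/L)\,du$. Since $0\le(\log Q)'\le b$,

$$
e^{-\psi(k)}\le\lambda_k\le e^{-\psi(k)+2bk/L},\qquad \psi''\le\frac{2b}L,\qquad \max_{k\in\mathbb R_+}\big[k\log y-\psi(k)\big]=LB(y).
$$

*Part 1.* For every $\zeta>y_+$,

$$
S(xe^{-2b/L})\le e^{LB(x\zeta)}\sum_kh_k\zeta^{-k}=e^{L\Psi(x,\zeta)}.
$$

Minimize over $\zeta$ and apply (19).

*Part 2.* Let $N$ be a random integer with $\mathbb P(N=k)\propto h_kz^{-k}$. From its generating function,

$$
\mathbb EN=\frac{L\chi}2,\qquad \operatorname{Var}N=\frac12\sum_\alpha\frac{zw_\alpha^2}{(z-w_\alpha^2)^2}\le cL .
$$

By (2), the function $k\log z-\psi(k)$ is maximal at $k=\mathbb EN$. Jensen's inequality and the bound on $\psi''$ give

$$
\log S(1)\ge\log\sum_kh_kz^{-k}+\mathbb E\big[N\log z-\psi(N)\big]\ge L\Psi(1,z)-\frac bL\operatorname{Var}N .
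$$

*Part 3.* Condition on the first rows of $U$ and $V$, which determine $W_{11}$. The second rows are uniform on the unit spheres of the orthogonal complements. The conditional mean of $\exp(L\sqrt{x_-}W_{22})$ is then a series like (18), with $n-1$ and $p-1$ in the denominators and with $\Sigma$ compressed to these complements. Compression does not increase singular values, so this series is at most

$$
S\Big(\frac{np\,x_-}{(n-1)(p-1)}\Big)\le c\,S(x_-),
$$

by (19). Averaging over the first rows gives the factor $S(x_+)$. ∎

## Appendix B. Datasets satisfying (H)

**Clusters.** Draw a vector $m$ from any distribution on $[-\varepsilon,\varepsilon]^n$, then draw independent spins with means $m_i$. Given $m$, the $\xi_i=s_i-m_i$ are independent, centered and bounded, with variances $1-m_i^2$. This gives (H1) with $\Lambda=1$, and $\langle(\xi\cdot\xi')^4\rangle=O(n^2)$. Given $m$, the form $\xi^TA\xi$ has variance $O(n)$ and mean within $\varepsilon^2n$ of $\operatorname{tr}A$. So (H) holds with $C=I$.

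**An extensive number of modes.** Let $\Sigma\succeq0$ have bounded deterministic eigenvalues and Haar eigenvectors, and put $\gamma=\operatorname{tr}\Sigma/n$. Draw $h\sim\mathcal N(0,\Sigma)$, then independent spins with means $\tanh h_i$. Take $m=0$ and

$$
C=a(\gamma)^2\,\Sigma+\big(1-\gamma\,a(\gamma)^2\big)I .
$$

By concentration on the orthogonal group, $\max_{ij}|\Sigma_{ij}-\gamma\delta_{ij}|\to0$ in probability. The expansion used in Lemma 4.1 gives, for $i\ne j$,

$$
\langle s_is_j\rangle=a(\Sigma_{ii})a(\Sigma_{jj})\Sigma_{ij}+O(|\Sigma_{ij}|^3).
$$

Hence $|\langle ss^T\rangle-C|^2=o(n)$, and the trace norm of this difference is $o(n)$. The Efron–Stein inequality given $h$, and the Gaussian Poincaré inequality in $h$, yield $\operatorname{Var}(s^TAs)=O(n)$. This proves (H2). Linear forms in $s$ are uniformly sub-Gaussian, by Hoeffding's inequality and Gaussian concentration, which gives (H1) and (H3). So (H) holds for every $\varepsilon$.

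**Finite training sets.** In either example, replace the distribution by the empirical law of $N_s$ independent samples, with $N_s/n\to\infty$. The sample covariance of the sub-Gaussian vector $\xi$ converges in operator norm [20], so (H1) holds with $\Lambda+1$. The left side of (H3) has mean $O(n^2+n^4/N_s)=o(n^3)$. By symmetrization and the contraction principle [20], the supremum over $A$ in (H2) increases on average by at most

$$
c\sqrt n\ \mathbb E\Big|\frac1{N_s}\sum_k\pm(\xi_k\xi_k^T-C)\Big|=O\big(n^{3/2}N_s^{-1/2}\big)=o(n),
$$

where the signs are independent and uniform. Thus (H) still holds.

## References

1. A. Decelle, G. Fissore, C. Furtlehner, *Spectral dynamics of learning in restricted Boltzmann machines*, EPL 119 (2017); arXiv:1708.02917.
2. A. Decelle, G. Fissore, C. Furtlehner, *Thermodynamics of restricted Boltzmann machines and related learning dynamics*, J. Stat. Phys. 172 (2018); arXiv:1803.01960.
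3. R. Karakida, M. Okada, S. Amari, *Dynamical analysis of contrastive divergence learning: restricted Boltzmann machines with Gaussian visible units*, Neural Networks 79 (2016).
4. A. Decelle, C. Furtlehner, *Gaussian-spherical restricted Boltzmann machines*, arXiv:1910.14544.
5. T. Tulinski, S. Cocco, R. Monasson, J. Fernandez-de-Cossio-Diaz, *Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models*, arXiv:2605.09031.
6. D. Bachtis, G. Biroli, A. Decelle, B. Seoane, *Cascade of phase transitions in the training of energy-based models*, arXiv:2405.14689.
7. J. Q. Toledo-Marin, A. Maiti, G. C. Fox, R. G. Melko, *Exploring the energy landscape of RBMs*, arXiv:2503.21536.
8. Y. Xu, F. Krzakala, L. Zdeborová, *Learning with restricted Boltzmann machines: asymptotics of AMP and GD in high dimensions*, arXiv:2505.18046.
9. E. Marinari, G. Parisi, F. Ritort, *Replica field theory for deterministic models II*, J. Phys. A 27 (1994).
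10. B. Bhattacharya, S. Sen, *High temperature asymptotics of orthogonal mean-field spin glasses*, J. Stat. Phys. 162 (2016).
11. A. Maillard, L. Foini, A. Lage Castellanos, F. Krzakala, M. Mézard, L. Zdeborová, *High-temperature expansions and message passing algorithms*, arXiv:1906.08479.
12. B. Çakmak, M. Opper, *A dynamical mean-field theory for learning in restricted Boltzmann machines*, arXiv:2005.01560.
13. A. El Alaoui, J. Gaitonde, *Bounds on the covariance matrix of the Sherrington–Kirkpatrick model*, arXiv:2212.02445.
14. C. Brennecke, A. Schertzer, C. Xu, H.-T. Yau, *The two point function of the SK model without external field at high temperature*, arXiv:2212.14476.
15. L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2005.
16. F. Benaych-Georges, *Rectangular R-transform as the limit of rectangular spherical integrals*, J. Theoret. Probab. 24 (2011).
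17. Z. Bai, J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.
18. S. Karlin, A. Novikoff, *Generalized convex inequalities*, Pacific J. Math. 13 (1963).
19. S. Goldt, M. Mézard, F. Krzakala, L. Zdeborová, *Modeling the influence of data structure on learning in neural networks: the hidden manifold model*, Phys. Rev. X 10 (2020).
20. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
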